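# Subspace Identification of Jump Linear Models with Dependent Submodels and Unknown Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump linear model switches among $K$ linear submodels with $N_d$ inputs and $N_y$ outputs. Li, Dong, Ji and Tong showed that the row space of noiseless data has a block diagonal structure under a rank condition that requires $N_y\ge (K-1)N_d$. We recover a lifted form of this structure without the rank condition, in Gaussian noise of any power and unknown covariance. For $K\geq3$, almost every system with $N_y\ge\frac{K-1}{K-2}N_d$ and sufficiently rich deterministic inputs is identified at the rate $N^{-1/2}$, and $K$ need not be known. For $K\ge N_d+2$ the requirement is $N_y>N_d$, and we show that it cannot be weakened. The estimator uses only linear algebra. It runs in polynomial time when $N_y$ is of order $K^\epsilon N_d$, for any fixed $\epsilon>0$.

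## I. Introduction

A jump linear model (JLM) applies one of $K$ matrices $\Theta_1,\dots,\Theta_K$ to its input at each time. The switching is hidden, and both input and output are measured with noise. The goal is to estimate the matrices and to associate each sample with its submodel.

Theorem 1 of Li, Dong, Ji and Tong [1] solves the noiseless association problem with one singular value decomposition. If the graphs of the $\Theta_a$ are linearly independent subspaces, the projector $VV^T$ onto the row space of the data is block diagonal up to a permutation. The authors name two weaknesses of the resulting method. The number of sensors must grow linearly with $K$, and performance breaks down below a signal-to-noise ratio (SNR) threshold. This paper removes both at once, without assuming that the noise covariance is known.

### A. Related Work

The block structure for independent subspaces goes back to Costeira and Kanade [2]. Algebraic methods handle dependent subspaces through vanishing polynomials [3], [4]. Chandra *et al.* [5] assume only that tensor powers of the subspaces are independent, and they tolerate small perturbations. Our lifted rank condition is of their type. Robust sparse subspace clustering [6] also needs the noise to be limited.

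Consistency at a fixed SNR requires the bias due to noise to be removed. Hojjatinia, Lagoa and Dabbene [7] do this for switched systems when the noise moments are known up to a few parameters. González-Sanz *et al.* [8] obtain $N^{-1/2}$-consistent equations for general algebraic sets. They assume a known covariance and leave its estimation to future work. These two papers are the closest to ours, and we use their moment correction once the covariance has been found.

The recent errors-in-variables method of [9] also assumes known variances. The polynomial-time algorithm for mixed regression in [10] needs Gaussian inputs that are observed without noise. Unknown Gaussian noise can be handled in independent component analysis [11], but the submodels of a JLM exclude one another and are not independent sources. Algorithms for Gaussian mixtures, such as [12], apply only to Gaussian inputs. For a single linear relation, the failure of identifiability under unknown noise is classical [13].

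Two further ideas are borrowed. Adding an imaginary copy of Gaussian noise to remove bias is the device of [14]. There the copy is simulated from the noise covariance, whereas here it comes with a second observation. Block diagonalization through a random element of an approximate commutant follows [15].

### B. Summary of results, contributions, and organization

Theorem 1 estimates the block structure, the number $K$, the system matrices and the noise covariance, with an explicit error bound that is valid at every SNR. Its cost is governed by a degree $q$, and the rank condition of [1] gives $q=1$. Corollary 2 bounds $q$ in terms of the number of sensors. Theorem 3 shows that $N_y>N_d$ is necessary.

The new step is a linear system for the noise covariance. We know of no published consistent estimator for dependent submodels with an unrestricted unknown covariance and general deterministic inputs. The price is that the inputs must be richer than in [1], and that $K\ge3$.

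Section II states the assumptions and Section III the main theorem. Section IV finds the covariance and Section V separates the submodels. Section VI gives the algorithm, and Section VII counts sensors. The main proof is assembled in the Appendix.

| Symbol | Meaning |
|---|---|
| $m=N_d+N_y$ | number of sensors |
| $\mathcal T_a$ | times at which submodel $a$ is active |
| $A_a=[I;\Theta_a]$, $S_a$ | extended system matrix and its range |
| $d_n,\ s_n,\ z_n$ | input, noiseless sample, observed sample |
| $\Sigma$ | unknown noise covariance |
| $q,\ B$ | degree and conditioning parameter |

## II. Problem Formulation and Assumptions

We observe
$$z_n=s_n+\xi_n,\qquad s_n=A_ad_n\quad(n\in\mathcal T_a),\qquad n=1,\dots,N.$$
The inputs and the partition $\{\mathcal T_a\}$ are deterministic and unknown. The partition may depend on the inputs, so piecewise linear models are included.

A *form* is a homogeneous polynomial. Its norm $\|f\|$ is the Frobenius norm of the associated symmetric tensor. For a general polynomial, the squared norms of the homogeneous parts are added.

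We write $s^{\otimes q}$ in orthonormal coordinates for the symmetric tensors, and define the matrix $A_a^{(q)}$ by $A_a^{(q)}d^{\otimes q}=(A_ad)^{\otimes q}$. It has $r_0=\binom{N_d+q-1}{q}$ columns. Put $A^{(q)}=[A_1^{(q)},\dots,A_K^{(q)}]$.

Fix an integer $q\ge1$ and a number $B\ge2$.

- **A1.** The $\xi_n$ are jointly Gaussian with mean zero, and each has covariance $\Sigma$. The covariance of the stacked noise vector is at most $\sigma^2I$. Correlation across sensors and across time is allowed.

- **A2.** We have $K\ge3$. The numbers $K,m,q,\sigma,\|\Theta_a\|$ are at most $B$, and $N^{-1}\sum_n|d_n|^{16q+10}\le B^{16q+10}$. Thus a low SNR only increases $B$.

- **A3.** For every $a$ and every real polynomial $f$ of degree at most $4q+2$,
$$N^{-1}\sum_{n\in\mathcal T_a}f(d_n)^2\ge B^{-q}\|f\|^2 .$$
This is a persistence of excitation condition. It holds for some $B$ and all large $N$ when each submodel receives a positive fraction of the samples, drawn independently from a density. It excludes binary inputs.

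- **A4.** The submodels satisfy three conditions.
  1. $\sigma_{\min}(A^{(q)})\ge B^{-q}$, and $\sigma_{\min}([A_a,A_b])\ge B^{-1}$ for $a\ne b$.
  2. For each $a$ there is a real form $h_a$ of degree $q$, with $\|h_a\|=1$ and $\|h_a\circ A_a\|\ge B^{-q}$, that vanishes on $S_b+S_c$ for all $b,c\neq a$.
  3. Every real unit vector is at distance at least $B^{-q}$ from some $S_a+S_b$ with $a\ne b$.

For $K\geq3$, the rank condition of [1] implies A4 with $q=1$ and some $B$. Section VII shows that A4 is far weaker.

We write $X\lesssim Y$ if $X\le B^{Cq}Y$ for an absolute constant $C$. We write $X\asymp Y$ if also $Y\lesssim X$.

Some elementary facts are used throughout. For polynomials of degree $O(q)$ in at most $2B$ variables, the norm $\|f\|$, the Euclidean norm of the coefficients, and the maximum modulus on the real unit ball are equivalent in the sense of $\asymp$. Differentiation, and substitution of a linear map of norm $B^{O(1)}$, increase these norms by a factor $\lesssim1$. For forms of degrees $j$ and $k$, Bombieri's inequality [16] gives
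$$\tbinom{j+k}{j}^{-1/2}\|f\|\,\|g\|\le\|fg\|\le\|f\|\,\|g\|. \tag{1}$$

## III. A Subspace Structure

### A. Subspace decomposition: a sketch of ideas

Take $N_d=1$ and $N_y=2$. The noiseless samples lie on $K$ lines in $\mathbb R^3$, and the rank condition of [1] fails once $K>3$. Tensor powers make the lines independent again. However, their moments cannot be corrected for noise until $\Sigma$ is known.

Pick two observations at random and form $w=z+iz'$. The noise in $w$ is circular, so it does not change the mean of any polynomial in $w$. The signal in $w$ lies in the complex span of two of the lines. We can therefore look for the equations of these planes without knowing $\Sigma$. Given such an equation, correlating it with $\bar w$ leaves only a noise term, and that term is linear in $\Sigma$.

The difficulty is that moments of $w$ are not positive. Cancellation could make a polynomial look like an equation when it is not one. Lemma 2 rules this out.

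### B. Subspace decomposition

Let $\Phi=[s_1^{\otimes q},\dots,s_N^{\otimes q}]$ and $R=\Phi\Phi^T/N$. Let $D_a$ have the columns $d_n^{\otimes q}$, $n\in\mathcal T_a$. Then
$$\Phi=A^{(q)}\operatorname{diag}(D_1,\dots,D_K)\,P \tag{2}$$
for a permutation matrix $P$.

**Theorem 1.** *Assume A1–A4.*

*(a) The matrix $V$ of right singular vectors of $\Phi$ with nonzero singular values satisfies*
$$VV^T=N^{-1}\Phi^TR^\dagger\Phi=P^T\operatorname{diag}(\Lambda_1,\dots,\Lambda_K)P,\qquad \Lambda_a=D_a^T(D_aD_a^T)^{-1}D_a .$$

*(b) There is an absolute constant $C$ with the following property. Suppose that*
$$\varepsilon:=B^{Cq}\sigma/\sqrt N\le1 .$$
*Given the observations and the numbers $N_d,q,B,\sigma$, Algorithm 1 returns, with probability at least $1-1/B$, the value of $K$ and estimates that satisfy, after relabeling,*
$$\|\hat\Sigma-\Sigma\|\le\varepsilon,\qquad \max_a\|\hat\Theta_a-\Theta_a\|\le\varepsilon,$$
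$$\big\|N^{-1}\Phi^T\hat R^\dagger\Phi-P^T\operatorname{diag}(\Lambda_1,\dots,\Lambda_K)P\big\|\le\varepsilon .$$
*It uses $N(m+q)^{O(q)}$ operations, where matrix decompositions are counted as exact and of polynomial cost.*

*Proof.* See the Appendix.

*Remark 1.* Part (a) needs only the full rank of $A^{(q)}$ and of the $D_a$. For $q=1$ it is the theorem of [1]. The contribution is part (b). Its error tends to zero at every fixed SNR, and it is zero when $\sigma=0$.

*Remark 2.* Assign each $z_n$ to the nearest estimated subspace. By the triangle inequality, a sample $n\in\mathcal T_a$ is labeled correctly whenever $\min_{b\ne a}\operatorname{dist}(s_n,S_b)>2|\xi_n|+2\varepsilon|s_n|$.

## IV. The Noise Covariance via Complex Pairs

Let $s$ be uniformly distributed over the $N$ samples $s_n$. Let $z=s+\xi$, where $\xi\sim\mathcal N(0,\Sigma)$ is independent of $s$. The sample moments of the observations are unbiased estimates of the moments of $z$. Take an independent copy $(s',\xi',z')$ and put
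$$w=z+iz',\qquad v=s+is' .$$
In this section polynomials may have complex coefficients. They never involve conjugated variables.

### A. Cancellation of the noise

**Lemma 1.** *For every polynomial $f$,*
$$\mathbb Ef(w)=\mathbb Ef(v),\qquad \mathbb E[f(w)\bar w]=\mathbb E[f(v)\bar v]+2\Sigma\,\mathbb E\nabla f(v).$$

*Proof.* The vector $\zeta=\xi+i\xi'$ is independent of $v$, and $e^{it}\zeta$ has the same law as $\zeta$ for all real $t$. Expand $f(v+\zeta)$ in powers of $\zeta$. By this invariance, only the constant term has nonzero mean. After multiplication by $\bar\zeta$, only the linear term has nonzero mean. Finally, $\mathbb E\bar\zeta\zeta^T=2\Sigma$. ∎

### B. Equations of the pairwise sums

For a form $f$, put
$$f_{ab}(d,d')=f(A_ad+A_bd'),\qquad \|f\|_*=\max_{a\ne b}\|f_{ab}\| .$$
If $f$ has degree $k$, let $H_kf$ be the linear functional
$$g\longmapsto\mathbb E[f(w)g(w)]$$
on the forms of degree $8q+4-k$.

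**Lemma 2.** *For $k\in\{2q,2q+1\}$ we have $\|H_kf\|\asymp\|f\|_*$. In particular, $H_kf=0$ exactly when $f$ vanishes on every $S_a+S_b$.*

*Proof.* By Lemma 1 we may replace $w$ by $v$. Every value of $v$ lies in the complex span of some $S_a+S_b$ with $a\ne b$. This includes the values for which $s$ and $s'$ come from the same submodel. The moment bound in A2 then gives $\|H_kf\|\lesssim\|f\|_*$.

For the lower bound, fix $a\neq b$. Let $u$ be the first input coordinate raised to the power $2q+2-k$, and put
$$F=f\,h_ah_b\,u .$$
This form has the even degree $4q+2$. Condition A4.2 and (1) give $\|F_{ab}\|\gtrsim\|f_{ab}\|$. Moreover, $F(v)=0$ unless one of $s,s'$ comes from submodel $a$ and the other from submodel $b$.

Let $\bar F_{ab}$ be $F_{ab}$ with its coefficients conjugated. Composing with the pseudoinverse of $[A_a,A_b]$, we obtain a form $F^*$ such that
$$F^*(A_ad+A_bd')=\bar F_{ab}(d,-d'),\qquad\|F^*\|\lesssim\|F_{ab}\| .$$
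Let $d,d'$ be real. At $v=A_ad+iA_bd'$ we have
$$F^*(v)=\bar F_{ab}(d,-id')=\overline{F(v)} .$$
At $v=A_bd'+iA_ad$ we have
$$F^*(v)=\bar F_{ab}(id,-d')=\overline{F_{ab}(-id,-d')}=\overline{F(v)},$$
because the degree is even. Hence $F(v)F^*(v)=|F(v)|^2$ for every value of $v$.

Now take $g=h_ah_buF^*$. It has degree $8q+4-k$, and $\|g\|\lesssim\|F_{ab}\|$. Applying A3 first in $d$ and then in $d'$ gives
$$\mathbb E[f(v)g(v)]=\mathbb E|F(v)|^2\ \ge\ \frac1{N^2}\sum_{n\in\mathcal T_a}\sum_{n'\in\mathcal T_b}|F_{ab}(d_n,id_{n'})|^2\ \gtrsim\ \|F_{ab}\|^2 .$$
Therefore $\|H_kf\|\gtrsim\|F_{ab}\|\gtrsim\|f_{ab}\|$. ∎

### C. A linear system for the covariance

For forms $p$ of degree $2q+1$ and $g$ of degree $6q+4$, define the vectors
$$\mathsf T(p,g)=\mathbb E[p(w)g(w)\bar w],\qquad \mathsf G(p,g)=\mathbb E[g(w)\nabla p(w)] .$$

**Lemma 3.**

*(a) For all such $p$ and $g$, $\ |\mathsf T(p,g)-2\Sigma\,\mathsf G(p,g)|\lesssim\|p\|_*\|g\|$.*

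*(b) For every real unit vector $e$, there are $p$ and $g$ of norm at most one with $\|p\|_*=0$ and $|e^T\mathsf G(p,g)|\gtrsim1$.*

*Proof.* (a) Apply Lemma 1 to $pg$. This gives
$$\mathsf T-2\Sigma\mathsf G=\mathbb E[p(v)g(v)\bar v]+2\Sigma\,\mathbb E[p(v)\nabla g(v)] .$$
Both terms contain the factor $p(v)$, so A2 yields the bound.

(b) By A4.3 there are $a\ne b$ and a unit linear form $\ell$ that vanishes on $S_a+S_b$ and has $\ell(e)\ge B^{-q}$. The form $p=h_ah_b\ell$ vanishes on every pairwise sum, and
$$(e^T\nabla p)_{ab}=\ell(e)\,(h_ah_b)_{ab} .$$
By A4.2 and (1), the right side has norm $\gtrsim1$. Lemma 2, applied to $e^T\nabla p$ with $k=2q$, supplies $g$. ∎

Thus $\Sigma$ is the unique real matrix that solves
$$\mathsf T(p,g)=2\Sigma\,\mathsf G(p,g)\qquad\text{for all }p\in\ker H_{2q+1}\text{ and all }g. \tag{3}$$
Every other quantity in (3) is a function of the moments of $z$.

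## V. Data Association via a Moment Laplacian

Once $\Sigma$ is known, the moments of $s$ follow from the identity of power series
$$\mathbb Ee^{t^Ts}=e^{-t^T\Sigma t/2}\,\mathbb Ee^{t^Tz}. \tag{4}$$
Individual samples may still be too noisy to cluster. We therefore replace the graph Laplacian of [1] by an operator that depends only on moments.

By (2) and A2–A4, the matrix $R$ has rank $r=Kr_0$, and its nonzero eigenvalues are $\asymp1$. Let $W$ be a matrix with $r$ rows such that $W^TW=R^\dagger$. Put $\psi_n=Ws_n^{\otimes q}$.

By Theorem 1(a), whose proof is direct, vectors $\psi_n$ from different submodels are orthogonal. Hence the ranges of the matrices $G_a=WA_a^{(q)}$ form an orthogonal decomposition of $\mathbb R^r$. Let $\Pi_a$ be the corresponding projectors. The singular values of each $G_a$ are $\asymp1$.

On symmetric $r\times r$ matrices, define the quadratic form
$$\mathcal L(Y)=\frac1N\sum_n\Big(|\psi_n|^2|Y\psi_n|^2-(\psi_n^TY\psi_n)^2\Big). \tag{5}$$
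Given $W$, it is linear in the moments of $s$ of order $4q$.

**Lemma 4.** *The kernel of $\mathcal L$ is spanned by $\Pi_1,\dots,\Pi_K$. All other eigenvalues of $\mathcal L$ are $\gtrsim1$.*

*Proof.* Each $\psi_n$ is an eigenvector of each $\Pi_a$, or is zero. So the $\Pi_a$ lie in the kernel.

Now let $\mathcal L(Y)=\eta^2$. Fix $a$ and write $\psi(d)=G_ad^{\otimes q}$. The summand in (5) is the sum of the squared $2\times2$ minors of $[\psi(d),Y\psi(d)]$ at $d=d_n$. These minors are forms of degree $2q$ in $d$, so by A3 each has norm $\lesssim\eta$. For unit $d$ we have $|\psi(d)|\asymp1$. It follows that
$$|Y\psi(d)-\lambda(d)\psi(d)|\lesssim\eta,$$
where $\lambda(d)$ is the Rayleigh quotient of $Y$ at $\psi(d)$. Since $Y$ is symmetric, unit vectors $d,d''$ satisfy
$$|\lambda(d)-\lambda(d'')|\cdot|\psi(d)^T\psi(d'')|\lesssim\eta. \tag{6}$$

Fix unit vectors $d$ and $d'$. As forms in $d''$, both $\psi(d)^T\psi(d'')$ and $\psi(d')^T\psi(d'')$ have norm $\asymp1$. By (1), so does their product. Hence there is a unit $d''$ at which both have modulus $\gtrsim1$. Using (6) twice gives $|\lambda(d)-\lambda(d')|\lesssim\eta$.

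So there is a number $\lambda_a$ with $|(Y-\lambda_aI)G_ad^{\otimes q}|\lesssim\eta$ on the unit sphere. This implies $\|(Y-\lambda_aI)\Pi_a\|\lesssim\eta$. Summing over $a$ gives $\|Y-\sum_a\lambda_a\Pi_a\|\lesssim\eta$, which proves both claims. ∎

## VI. The Identification Algorithm

The absolute constants $C_1$ and $C_2$ are fixed in the Appendix.

**Algorithm 1.**

1. Compute the sample moments of the $z_n$ up to order $8q+6$. Substitute them for the moments of $z$ to obtain $\hat H_{2q+1}$, $\hat{\mathsf T}$ and $\hat{\mathsf G}$.
2. Let $\hat{\mathcal I}$ be spanned by the right singular vectors of $\hat H_{2q+1}$ whose singular values are at most $\tau=B^{C_1q}\sigma/\sqrt N$, including its kernel.
3. Choose a real symmetric $\hat\Sigma$ to minimize $\sum_{p,g}|\hat{\mathsf T}(p,g)-2\hat\Sigma\hat{\mathsf G}(p,g)|^2$. Here $p$ runs over an orthonormal basis of $\hat{\mathcal I}$, and $g$ over an orthonormal basis of the forms of degree $6q+4$.
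4. Use (4) with $\hat\Sigma$ to estimate the moments of $s$ up to order $4q$. In the resulting estimate of $R$, set the eigenvalues below $B^{-C_2q}$ to zero, and call the result $\hat R$. Put $K=\operatorname{rank}(\hat R)/r_0$, and factor $\hat R^\dagger=\hat W^T\hat W$ with $\hat W$ of full row rank.
5. Form $\hat{\mathcal L}$ as in (5). Project a standard Gaussian symmetric matrix onto the span of the $K$ lowest eigenvectors of $\hat{\mathcal L}$. Sort the eigenvectors of the projected matrix by eigenvalue, and split them into $K$ consecutive groups of size $r_0$.
6. Map each group back by $\hat W^\dagger$, and take the orthogonal projector onto its span. Trace out $q-1$ tensor factors to get an $m\times m$ matrix $\hat Q_a$. Return $\hat\Theta_a=(\hat Q_a)_{yx}(\hat Q_a)_{xx}^{-1}$, where $x$ and $y$ index the input and output coordinates.

## VII. Performance Analysis

### A. Sufficient conditions on the number of sensors

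**Corollary 2.** *Let $K\ge3$.*

*(a) Suppose that*
$$N_y\ge\frac{K-1}{K-2}\,N_d,\qquad \prod_{j=0}^{q-1}\frac{m+j}{2N_d+j}\ge K^2. \tag{7}$$
*Then almost every $\Theta$ satisfies A4 for some $B$, so Theorem 1 applies under A1–A3. The first inequality implies the second for all large $q$.*

*(b) Fix $\epsilon>0$ and put $q=\lceil2/\epsilon\rceil$. There is a constant $C_\epsilon$ with the following property. Suppose that $N_y\ge C_\epsilon K^\epsilon(N_d+\log K)$ and that the entries of $\Theta$ are independent standard Gaussians. Then, with probability at least $0.9$, A4 and the bounds $\|\Theta_a\|\le B$ hold with $B=(Km)^{C_\epsilon}$.*

*Proof.* (a) We use Green's hyperplane restriction theorem [17]. Suppose that a space of forms of degree $q$ has codimension $\sum_{j=1}^q\binom{k_j}{j}$, where $k_q>\dots>k_1\ge0$. The theorem says that its restriction to a general hyperplane has codimension at most $\sum_j\binom{k_j-1}{j}$.

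Let $n\ge2$. If the codimension is less than $\binom{n+q-1}{q}$, then $k_j\le n+j-2$ for all $j$. The new codimension is therefore less than $\binom{n+q-2}{q}$. Apply this $m-N_d$ times, starting from $n=m-N_d+1$. It follows that a space of codimension less than $\binom{m-N_d+q}{q}$ restricts onto all forms of degree $q$ on a general subspace of dimension $N_d$.

Fix all submodels except $a$. The forms of degree $q$ that vanish on them have codimension at most $(K-1)r_0$. Also
$$\binom{m-N_d+q}{q}\Big/r_0=\prod_{j=0}^{q-1}\frac{m-N_d+1+j}{N_d+j}\ge\prod_{j=0}^{q-1}\frac{m+j}{2N_d+j}\ge K^2 .$$
So, for almost every $\Theta_a$, these forms restrict onto all forms of degree $q$ on $S_a$. This means that the range of $A_a^{(q)}$ meets the sum of the other ranges only in zero. By Fubini's theorem, $A^{(q)}$ has full column rank for almost every $\Theta$. In particular $S_a\cap S_b=0$ for $a\ne b$. This gives A4.1.

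Vanishing on all $S_b+S_c$ with $b,c\ne a$ imposes fewer than $K^2\binom{2N_d+q-1}{q}$ linear conditions. By (7), this number is at most $\binom{m+q-1}{q}$. So a nonzero form $h_a$ satisfies them, and it can be chosen without reference to $\Theta_a$. For almost every $\Theta_a$, it does not vanish on $S_a$. This gives A4.2.

Modulo $S_a$, the space $S_a+S_b$ is the range of $\Theta_b-\Theta_a$ in $\mathbb R^{N_y}$. As $b$ varies, these are $K-1$ general subspaces of codimension $N_y-N_d$. They intersect in zero, because (7) gives $(K-1)(N_y-N_d)\ge N_y$. Hence $\bigcap_{b\neq a}(S_a+S_b)=S_a$. Since $S_1\cap S_2=0$, the intersection of all pairwise sums is zero, and A4.3 follows by compactness.

Finally, the first inequality in (7) gives $m>2N_d$, so the product diverges as $q\to\infty$.

(b) Standard bounds for Gaussian matrices show that, with probability at least $0.95$, all singular values of all $\Theta_a$ lie in $[\frac12\sqrt{N_y},2\sqrt{N_y}]$, and
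$$\|\Theta_a^T\Theta_b\|=O\big(\sqrt{N_y(N_d+\log K)}\big)\qquad(a\ne b).$$
For large $C_\epsilon$, every cosine between two distinct subspaces is then at most $\mu=K^{-\epsilon/2}/4$. After lifting, the cosines are at most $\mu^q\le1/(4K)$. Diagonal dominance of the Gram matrices gives A4.1. It also shows that $S_1,S_2,S_3$ are independent with an absolute condition number, which gives A4.3.

Each factor in (7) is at least $K^\epsilon$. Choose a unit form $h_a$ as in (a), independently of $\Theta_a$. By equivalence of norms, there is a unit vector $x$ such that $y\mapsto h_a(x,y)$ has Gaussian $L^2$ norm at least $(qm)^{-O(q)}$. The vector $\Theta_ax$ is standard Gaussian. The Carbery–Wright inequality [18] states that a polynomial $f$ of degree at most $q$ in a standard Gaussian vector satisfies
$$\Pr\{|f|\le t\|f\|_{L^2}\}=O(qt^{1/q}).$$
A union bound gives $|h_a(A_ax)|\ge(qKm)^{-O(q)}$ for all $a$, with probability at least $0.95$. This is A4.2. ∎

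*Remark 3.* Condition (7) allows $q=\lceil2/\epsilon\rceil$ when $N_y\ge(q+2)K^\epsilon N_d$, and the running time is then polynomial. In the setting of (b) the sample size is polynomial too, provided A2 and A3 hold with a polynomial $B$. If only $N_y\ge2N_d$, one may take $q=\lceil2\log K/\log(4/3)\rceil$ whenever this number is at most $N_d$. The running time is then quasi-polynomial, and the ratio $N_y/N_d$ need not grow with $K$.

### B. A necessary condition

**Theorem 3.** *Let $N_y\le N_d$, and let $K$ be arbitrary. Write $\Theta_a=[M_a,M_a']$ with $M_a$ square. Suppose that every $M_a$ is invertible, choose $c>\max_a\|M_a\|$, and put $\tilde\Theta_a=[c^2M_a^{-T},M_a']$.*

*There are nondegenerate Gaussian input laws for the submodels, and two noise covariances, such that $\Theta$ and $\tilde\Theta$ produce identically distributed observations for every switching sequence. Consequently, no estimator is consistent under A1–A3 for almost every $\Theta$, even if it is given the switching sequence.*

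*Proof.* Work on the first $N_y$ inputs and the outputs. Put
$$J=\operatorname{diag}(I,-c^{-2}I),\qquad F=[I;M_a],\qquad\tilde F=[c^{-2}M_a^T;I].$$
Then $F^TJ\tilde F=0$, $F^TJF\succ0$ and $\tilde F^TJ\tilde F\prec0$. Hence $J^{-1}=\Gamma_a-\tilde\Gamma_a$, where
$$\Gamma_a=F(F^TJF)^{-1}F^T,\qquad\tilde\Gamma_a=-\tilde F(\tilde F^TJ\tilde F)^{-1}\tilde F^T .$$
These matrices are positive semidefinite. Their ranges are the graphs of $M_a$ and of $c^2M_a^{-T}$. For every $a$,
$$\Gamma_a+\operatorname{diag}(0,c^2I)=\tilde\Gamma_a+\operatorname{diag}(I,0).$$
Use $\Gamma_a$ and $\tilde\Gamma_a$ as signal covariances. Use the two diagonal matrices, which do not depend on $a$, as noise covariances. In both systems, let the remaining inputs be independent standard Gaussians observed without noise. The observation laws then agree.

The singular values of $M_a$ are below $c$, and those of $c^2M_a^{-T}$ are above $c$. So the two systems differ even after relabeling. For fixed $c$, the map $\Theta\mapsto\tilde\Theta$ is a diffeomorphism between open sets. Every set of full measure therefore contains such a pair.

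Switch periodically among the submodels. Almost every input sequence of either system satisfies A2 and A3 for some $B$ and all large $N$. An estimator that is consistent for all these deterministic sequences would converge to two different limits under one observation law. This is impossible. ∎

*Remark 4.* The condition $K\ge3$ is also needed, whatever the number of sensors. For $K=2$, put $\tilde A_1=A_1\cosh t+A_2\sinh t$ and $\tilde A_2=A_1\sinh t+A_2\cosh t$. Then $\tilde A_a\tilde A_a^T-A_aA_a^T$ is the same matrix for $a=1,2$. For Gaussian inputs and small $t$, it can be absorbed into any positive definite $\Sigma$.

## VIII. Conclusions

The block structure of a jump linear model can be estimated at every SNR, with dependent submodels and with no knowledge of $K$ or of the noise covariance. For almost every system, the requirement $N_y\ge(K-1)N_d$ becomes $N_y\ge\frac{K-1}{K-2}N_d$. By Theorem 3, this is exact for $K\ge N_d+2$, and it is within the factor $(K-1)/(K-2)$ of the best possible otherwise.

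We have not determined the exact threshold for smaller $K$, or the best exponent in $B^{Cq}$. Inputs confined to an algebraic set of low degree, such as binary sequences, are not covered.

## Appendix

### A. Proof of Theorem 1

*Part (a).* The matrix $A^{(q)}$ has full column rank. By (2), $\Phi$ therefore has the same row space as $\operatorname{diag}(D_1,\dots,D_K)P$. Each $D_a$ has full row rank by A3. All three expressions in (a) are the orthogonal projector onto this row space.

*Part (b).* Put $\delta=\sigma/\sqrt N$. The constant $C$ is chosen last. The hypothesis $\varepsilon\le1$ then makes each error $\lesssim\delta$ below smaller than any required fraction of a lower bound $\gtrsim1$.

*Step 1.* Let $f$ be a monomial of degree at most $8q+6$. The Gaussian Poincaré inequality, with A1 and A2, gives
$$\operatorname{Var}\Big(\frac1N\sum_nf(z_n)\Big)\le\frac{\sigma^2}{N^2}\sum_n\mathbb E|\nabla f(z_n)|^2\lesssim\delta^2 .$$
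Sum over the monomials and apply Markov's inequality. With probability at least $1-1/(2B)$, all sample moments have error $\lesssim\delta$. We work on this event.

Since $z$ and $z'$ are independent, the entries of $H_{2q+1}$, $\mathsf T$ and $\mathsf G$ are linear combinations of products of two moments of $z$. Their estimates therefore have error $\lesssim\delta$ as well.

*Steps 2 and 3.* Let $e$ be a real unit vector, and take $p_0,g$ from Lemma 3(b). Then $H_{2q+1}p_0=0$. If $\delta>0$, the projection $p$ of $p_0$ onto $\hat{\mathcal I}$ satisfies
$$\|p-p_0\|\le\|\hat H_{2q+1}p_0\|/\tau\lesssim B^{-C_1q},$$
with an implied constant that does not depend on $C_1$. If $\delta=0$, then $p=p_0$.

Fix $C_1$ large enough that $|e^T\hat{\mathsf G}(p,g)|\gtrsim1$. Apply this with $e$ along a largest row of a real matrix $\Delta$. With the sum taken as in step 3, we obtain
$$\sum_{p,g}|\Delta\hat{\mathsf G}(p,g)|^2\gtrsim\|\Delta\|^2. \tag{8}$$

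On the other hand, Lemma 2 shows that every unit $p\in\hat{\mathcal I}$ has
$$\|p\|_*\lesssim\|H_{2q+1}p\|\lesssim\tau+\delta\lesssim\delta .$$
By Lemma 3(a), the least squares objective is $\lesssim\delta^2$ at $\Sigma$. It is no larger at $\hat\Sigma$. The triangle inequality and (8) give $\|\hat\Sigma-\Sigma\|\lesssim\delta$.

*Step 4.* By (4), the moments of $s$ are polynomials of degree $O(q)$ in $\Sigma$ and the moments of $z$. Their estimates have error $\lesssim\delta$.

Fix $C_2$ so that the nonzero eigenvalues of $R$ exceed $2B^{-C_2q}$. Weyl's inequality gives $\operatorname{rank}\hat R=r$, so $K$ is found correctly. The ranks agree and the nonzero eigenvalues are $\gtrsim1$, so $\|\hat R^\dagger-R^\dagger\|\lesssim\delta$. Together with $\|\Phi\|^2/N=\|R\|\lesssim1$ and part (a), this proves the bound on the block structure.

The Davis–Kahan theorem shows that the ranges of $\hat R$ and $R$ are within $\lesssim\delta$ of each other. Let $\Pi$ project onto the range of $R$, and put
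$$W=(\hat WR\hat W^T)^{-1/2}\hat W\Pi .$$
Then $W^TW=R^\dagger$ and $\|W-\hat W\|\lesssim\delta$. We use this $W$ in Section V.

*Step 5.* We have $\|\hat{\mathcal L}-\mathcal L\|\lesssim\delta$. By Lemma 4 and the Davis–Kahan theorem, the span of the $K$ lowest eigenvectors is within $\lesssim\delta$ of $\operatorname{span}\{\Pi_a\}$.

The projection of the Gaussian matrix onto $\operatorname{span}\{\Pi_a\}$ is $r_0^{-1/2}\sum_a\gamma_a\Pi_a$, where the $\gamma_a$ are independent standard Gaussians. With probability at least $1-1/(2B)$, the Gaussian matrix has norm $\lesssim1$ and the $\gamma_a$ are pairwise at least $B^{-3}/2$ apart. A further use of Davis–Kahan shows that the $K$ groups span the ranges of the $\Pi_a$, in some order, up to an error $\lesssim\delta$.

*Step 6.* The matrix $W^\dagger$ maps the range of $\Pi_a$ onto the range of $A_a^{(q)}$, which is the space of symmetric tensors over $S_a$. Let $Q_a$ be the partial trace of the orthogonal projector onto this space. It is supported on $S_a$, commutes with every orthogonal map of $S_a$, and has trace $r_0$. Hence
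$$Q_a=\frac{r_0}{N_d}\,A_a(A_a^TA_a)^{-1}A_a^T .$$
It follows that $\Theta_a=(Q_a)_{yx}(Q_a)_{xx}^{-1}$ and $\|(Q_a)_{xx}^{-1}\|\le1+B^2$.

The singular values of $W^\dagger$ are $\asymp1$, so $\|\hat Q_a-Q_a\|\lesssim\delta$. Therefore $\|\hat\Theta_a-\Theta_a\|\lesssim\delta$.

The total failure probability is at most $1/B$. All matrices have $(m+q)^{O(q)}$ entries, and the data are read only in step 1. This gives the operation count. ∎
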